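# A Criterion for Reversible Gaussianization of Poisson Images, with Thresholds for Ridges and Filaments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Poisson images are often denoised by filtering the counts, applying a variance stabilizing transform (VST) and treating the result as Gaussian. We ask when such a reduction can be made without loss. Consider any class of intensities that are bounded above and away from zero and have some uniform smoothness in $L^2$. Call it *stabilizable* if the counts in every window can be reversibly exchanged for Gaussian data, with the other counts untouched and an error polynomially small in the exposure $n$. We prove that this holds if and only if, in every window $A$, the data locate the root intensity in an affine space of dimension at most $n|A|$, with a bias polynomially below the noise level. It is also equivalent to the existence of a suitable data-driven pre-filter. We then consider planar filaments with flux bounded below and a $C^\beta$ profile along a $C^\alpha$ graph, $\alpha>1$. They are stabilizable for $\beta>\frac23+\frac1{3\alpha}$. Below this value no randomized transform, reversible or not, asymptotically produces the Gaussian model. The threshold is $5/6$ for $C^2$ curves and $2/3$ for straight ridges.

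**Index Terms**

Poisson intensity, filtered Poisson process, variance stabilizing transform, Le Cam equivalence, Kolmogorov width, ridges, filaments.

## I. INTRODUCTION

Photon counting produces the images of high-energy astronomy and fluorescence microscopy. We model such an image as a Poisson process $X$ on $\Omega=[0,1]^d$ with intensity $n\theta^2$. The real number $n$ is the exposure, and the root intensity $\theta$ belongs to a class $\Theta$. Pixels may be arbitrarily small, so almost all of them may be empty. Variance stabilization aims at replacing $X$ by

$$dY=2\sqrt n\,\theta(x)\,dx+dW, \tag{1}$$

where $W$ is Gaussian white noise. In this model the coefficients of any linear transform are jointly normal with known covariance.

### Literature overview

Earlier work falls into three groups. **1) Stabilizing transforms:** the Anscombe transform [2] needs large counts in each pixel, and the multiscale transforms of [3][4] relax this requirement. Zhang, Fadili and Starck [1] proposed to filter first and stabilize afterwards, with wavelets, ridgelets or curvelets chosen to suit the morphology of the sources. They proved that each stabilized wavelet coefficient is asymptotically normal where the intensity is locally constant and large. **2) Asymptotic equivalence:** Nussbaum [5] proved that the sampling and Gaussian experiments are equivalent in the sense of Le Cam [6] for $d=1$, Hölder smoothness above $1/2$ and densities bounded below. Brown, Carter, Low and Zhang [7] built invertible transforms from the Haar basis. Reiß [8] used approximation spaces to treat multivariate Gaussian regression. **3) Lower bounds:** Brown and Zhang [9] showed that equivalence fails at smoothness $1/2$. Ray and Schmidt-Hieber [10] found the order of the Le Cam distance for univariate classes of smoothness in $(1/2,1]$ that contain full Hölder neighborhoods, allowing small intensities.

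These results concern smoothness balls. We know of no condition that is both necessary and sufficient for an arbitrary class, such as the nonconvex classes of ridges and curves that motivate [1].

### This paper

We give such a condition for reversible, window-by-window stabilization at a polynomial rate, under assumption (H) below. Informally, *a class can be stabilized exactly when it has fewer linear degrees of freedom than photons in every window*. The degrees of freedom are counted after looking at the data. The theorem also shows that the pre-filtering principle of [1] loses no generality: whenever stabilization is possible, a data-driven linear filter captures the class.

Section II states the criterion. Sections III and IV present the tools for sufficiency and necessity. Section V derives the thresholds for ridges and filaments, and Section VI discusses the scope of the results. The proofs are collected in the appendix.

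## II. REVERSIBLE STABILIZATION OF A POISSON IMAGE

### A. General setting

We write $\|\cdot\|$ for the $L^2$ norm and assume throughout:

**(H)** There are $\kappa>1$ and $\sigma,C>0$ such that $\kappa^{-1}\le\theta\le\kappa$ for all $\theta\in\Theta$. For every $N$ there is a partition of $\Omega$ into at most $N$ cells whose cell averages $\bar\theta$ satisfy $\sup_\Theta\|\theta-\bar\theta\|\le CN^{-\sigma}$.

The second condition holds for bounded sets of Hölder functions of any positive exponent, and for bounded sets of functions of bounded variation.

For two experiments $(P_\theta)$ and $(Q_\theta)$, define

$$D(P,Q):=\inf_{K,K'}\ \sup_\theta\ \big\|P_\theta(dx)K(x,dy)-Q_\theta(dy)K'(y,dx)\big\|_{\rm TV}, \tag{2}$$

where $K,K'$ are Markov kernels. Thus $K$ is a randomized transform and $K'$ undoes it. Taking marginals shows that $D$ dominates the Le Cam distance. It is close in spirit to Le Cam's insufficiency [11], and the invertible transforms of [7] control it.

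If $Z$ is an additional independent observation, $D(P,Q\mid Z)$ is defined in the same way, with $Z$ available to both kernels and included in both joint laws.

A *window* is a measurable set $A\subset\Omega$, of measure $|A|$. Writing $X_A,Y_A$ for restrictions, we set

$$D_n(A):=D(X_A,Y_A\mid X_{\Omega\setminus A}).$$

This is the cost of exchanging the counts in $A$ for Gaussian data while keeping all other counts.

### B. The criterion

All rules computed from the data are measurable and may be randomized.

**Theorem 1 (Criterion for stabilization)** *Under (H), the following are equivalent. Each is required to hold for some $c>0$ and all large $n$, uniformly in $A$ and $\theta\in\Theta$.*

*(i) (Stabilization) $D_n(A)\le n^{-c}$ for every window $A$.*

*(ii) (Fewer dimensions than photons) For every window $A$, one can compute from $X$ an affine space $V\subset L^2(A)$ with $\dim V\le n|A|$ such that, with probability at least $1-n^{-c}$,*
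$$\sqrt n\,\operatorname{dist}_{L^2(A)}(\theta,V)\le n^{-c}.$$

*(iii) (Pre-filter) One can compute from $X$ a function $\theta_0$ and a filter $h:\Omega\to\mathbb R^\ell$, with $\ell$ finite and $|h(x)|\le1$, such that, with probability at least $1-n^{-c}$, there are $u\in\mathbb R^\ell$ and $r\in L^2$ with*
$$\theta=\theta_0+u\cdot h+r,\qquad |u|+\sqrt n\,\|r\|\le n^{-c}.$$

We call such a class *stabilizable*. In (iii), $h(x)$ is the response of the filter to one photon at $x$. Its energy $|h(x)|^2$ corresponds to the constant $\tau_2$ of [1].

Taking $A=\Omega$ in (i) gives Le Cam equivalence with (1). Every Gaussian procedure with a loss in $[0,1]$ then transfers to the counts, with its risk changed by $O(n^{-c})$. This includes false discovery rate control in any frame, and needs no local homogeneity of the intensity.

The following test is often convenient.

**Corollary 1 (Sup-norm test)** *Let $\Theta$ satisfy (H) and be bounded in a Hölder space of positive exponent. Let $s>1/2$ and $c,C>0$. Suppose that, for all large $n$ and $1\le k\le n$, one can compute from $X$ a linear space of dimension at most $k$ that approximates $\theta$ within $Ck^{-s}$ in sup norm, with probability at least $1-n^{-c}$. Then $\Theta$ is stabilizable.*

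## III. JOINT STABILIZATION OF A FILTER BANK

### A. Heuristics

Let $\varphi_1,\dots,\varphi_\ell$ be filters that are orthonormal for a reference intensity measure $\mu$. Attach to each a weight $\gamma_k$, read as the number of photons that it pools. For a single bin of mean count $\lambda$, the filter equals $\lambda^{-1/2}$ on the bin and $\gamma=\lambda$.

The filters overlap, so they must be stabilized together. We replace Poisson exposure by Gaussian exposure continuously, and move the vector of filter outputs along a flow that follows this change. The motion of a coarse output is built only from jumps of filters at least as coarse. This keeps the poorly stabilized fine scales from spoiling the coarse ones.

### B. A rigorous bound

**Theorem 2 (VST of a filter bank)** *Let $\mu$ be a finite measure on $\Omega$, let $(\varphi_k)_{k\le\ell}$ be orthonormal in $L^2(\mu)$, and let $1\le\gamma_k<2^{J+1}$ satisfy $\sum_k\gamma_k\varphi_k^2\le1$ pointwise. For $t\in\mathbb R^\ell$ put*
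$$g^{(j)}:=\sum_{\gamma_k\ge2^j}t_k\varphi_k,\qquad g:=g^{(0)}.$$
*Given $\varepsilon\le1$ and $L\ge0$, consider the parameters $t$ with*
$$\sum_k t_k^2/\gamma_k\le\varepsilon^2,\qquad \|g^{(j)}\|_\infty\le L2^{-j/2}\quad(0\le j\le J). \tag{3}$$
*On this set, with an absolute constant $C$,*
$$D\big(\mathrm{Poisson}(e^g\mu),\ \mathcal N(t,I)\big)\le C\varepsilon(J+1)(J+1+L).$$

The bound does not depend on the number of filters or on their supports. Transport along an interpolation is an idea of Otto and Villani [12], and Bonis [13] controls such velocities by conditional expectations of Hermite polynomials. Coarse-to-fine orderings appear in [7][8], and localization by a pilot sample in [5].

## IV. NECESSITY OF PRE-FILTERING

### A. Reversible transforms

The pixel counts in $A$ have entropy $O(n|A|\log n)$. They can therefore pin down the Gaussian output in only that many directions. Reversibility forces them to pin it down along the difference of any two intensities compatible with the data.

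**Theorem 3 (A reversible VST yields a subspace)** *Assume (H). Let $n$ be large, $|A|\ge n^{-3}$, $b>0$ and $1/n\le\varepsilon\le1/16$. There is an affine space $V(X)\subset L^2(A)$ of dimension at most $b$ such that, for all $\theta\in\Theta$,*
$$\Pr\big(\sqrt n\operatorname{dist}(\theta,V)>C\varepsilon\big)\le C\,\frac{D_n(A)+1/n}{\varepsilon}+C\,\frac{n|A|\log n}{b}.$$
*The constant $C$ depends only on (H).*

### B. One-way transforms

For nearby intensities, reversibility can be dropped. Let $P_\theta,Q_\theta$ be the laws of $X,Y$. The Le Cam deficiency is
$$\delta_n:=\inf_K\sup_\theta\|KP_\theta-Q_\theta\|_{\rm TV}\le D_n(\Omega).$$

**Theorem 4 (One-way VSTs)** *Assume (H), and let $\delta_n\to0$ along a sequence $n\to\infty$. Along that sequence there are linear spaces $V(X)$ of dimension at most $n\log^2n$ such that*
$$\operatorname{dist}\big(\sqrt n(\theta'-\theta),V(X)\big)\to0\quad\text{in $P_\theta$-probability},$$
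*uniformly over $\theta,\theta'\in\Theta$ with $\sqrt n\|\theta'-\theta\|\le1$.*

## V. RIDGES AND FILAMENTS

### A. The image classes

Let $d=2$, $\alpha>1$ and $\beta>0$. The class $\mathcal F(\alpha,\beta)$ consists of the images
$$\theta(x_1,x_2)=\psi\big(x_2-f(x_1)\big),$$
where:

- the curve $f:[0,1]\to[1/3,2/3]$ satisfies $\|f\|_{C^\alpha}\le B$;
- the profile $\psi:\mathbb R\to[1/2,2]$ equals $1$ outside $[-1/4,1/4]$ and satisfies $\|\psi\|_{C^\beta}\le B$;
- the flux satisfies $\int(\psi^2-1)\ge\phi_0$.

Here $B>1$ is fixed, and $\phi_0>0$ is fixed and small enough in terms of $B$. Both $f$ and $\psi$ are unknown. By $\alpha=\infty$ we mean that $f$ is affine, so that $\theta$ is a straight ridge.

### B. Results

**Theorem 5 (Thresholds)** *Let $1<\alpha\le\infty$ and $\beta^*:=\frac23+\frac1{3\alpha}$.*

*(a) If $\beta>\beta^*$, then $\mathcal F(\alpha,\beta)$ is stabilizable.*

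*(b) If $\beta<\beta^*$, then $\liminf_n\delta_n>0$.*

*(c) If $\beta<1$, no space chosen independently of the data satisfies Theorem 1(ii) for $A=\Omega$.*

For comparison, take a Hölder ball of radius greater than 1, restricted to $\kappa^{-1}\le\theta\le\kappa$. Piecewise polynomials satisfy Corollary 1 when $\beta>d/2$, the value anticipated in [10]. When $\beta<d/2$, take $\theta=1$ and $\theta'=1+cn^{-1/2}\cos(2\pi k\cdot x)$ with $k\in\mathbb N^d$ and $|k|\le n^{1/(2\beta)}$. These are far more than $n\log^2n$ orthogonal perturbations, so Theorem 4 gives $\liminf\delta_n>0$.

**TABLE I.** Critical smoothness in the plane

| Morphology | Associated transform | Critical $\beta$ |
|---|---|---|
| No geometry | wavelets | $1$ |
| Filament along a $C^2$ curve | curvelets | $5/6$ |
| Straight ridge | ridgelets | $2/3$ |

Geometry lowers the threshold, and by (c) the gain requires learning the geometry from the counts. Even a straight ridge does not reach the univariate value $1/2$, although its direction is a single parameter that can be estimated at rate $n^{-1/2}$.

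## VI. DISCUSSION AND CONCLUSION

Under (H), reversible stabilization in every window at a polynomial rate is equivalent to a dimension count, and to the existence of a data-driven pre-filter. For ridges and filaments, the resulting thresholds are also those of ordinary Le Cam equivalence.

Several questions remain. Theorem 1 implies ordinary Le Cam equivalence, but does not characterize that weaker property for every class. The endpoint $\beta=\beta^*$ and intensities approaching zero are not treated. Finally, the transforms constructed here depend on the class and are not claimed to be fast. We do not claim that the explicit transform of [1] attains the thresholds.

## APPENDIX

Constants $c,C>0$ may change from line to line and never depend on $n$, $A$ or $\theta$. A quantity is *negligible* if it is $O(n^{-c})$.

### A. Preliminaries

Composing kernels shows that $D$ satisfies the triangle inequality. It vanishes between an experiment and a sufficient statistic. On a common sample space it is at most $\sup_\theta\|P_\theta-Q_\theta\|_{\rm TV}$. In particular, a Poisson or Gaussian image can be split at no cost into independent images whose exposures add up to $n$.

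In both models, the Hellinger affinity between $\theta$ and $\theta'$ is $\exp(-n\|\theta-\theta'\|^2/2)$. Hence
$$\|P_\theta-P_{\theta'}\|_{\rm TV},\ \|Q_\theta-Q_{\theta'}\|_{\rm TV}\le\sqrt n\,\|\theta-\theta'\|. \tag{4}$$

By (H) there is a partition into $N\le n^C$ *pixels* with $\|\theta-\bar\theta\|\le n^{-2}$. We may refine it so that a given window is a union of pixels. By (4), replacing $\theta$ by $\bar\theta$ costs $O(1/n)$. After this replacement the pixel counts are sufficient, and $Y$ reduces to $\mathcal N(2\sqrt n\bar\theta,I)$ in the Euclidean space of pixel functions. The constructions below are thus finite-dimensional, and all choices can be made measurably.

Finally, a histogram on $N'$ cells estimates $\theta$ with squared $L^2$ risk $O(N'^{-2\sigma}+N'/n)$, on any window and in either model. For counts one takes square roots and uses $\mathbb E(\sqrt{U}-\sqrt\lambda)^2\le1$ for $U\sim\mathrm{Poisson}(\lambda)$. With $N'\approx\sqrt n$ this risk is negligible.

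### B. Proof of Theorem 2

*Step 1: interpolation.* Write $\varphi=(\varphi_k)_k$, $\Gamma=\operatorname{diag}(\gamma_k)$ and $\Sigma_s=sI+\Gamma^{-1}$ for $s\in[0,1]$. Let $X_s$ be Poisson with intensity $(1-s)\mu$, and let $\xi\sim\mathcal N(0,I)$ be independent of it. Let $p_s$ be the density of
$$\int\varphi\,d\big(X_s-(1-s)\mu\big)+\Sigma_s^{1/2}\xi .$$
It is smooth and positive on $[0,1]\times\mathbb R^\ell$. Its exponential tilt is $q_s(y)=e^{t\cdot y-\Lambda_s}p_s(y)$, where
$$\Lambda_s=(1-s)\int(e^g-1-g)\,d\mu+\frac s2\int g^2d\mu+\frac12\,t\cdot\Gamma^{-1}t .$$

Adjoin an independent $\mathcal N(0,\Gamma^{-1})$ vector to each of the two experiments. Changing its mean to $\Gamma^{-1}t$ costs at most $\varepsilon/2$. The sum of this vector and the natural statistic is then sufficient. The sum has density $q_0$ in the Poisson case and $q_1$ in the Gaussian case. It remains to bound $D(q_0,q_1)$.

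*Step 2: the flow.* Let $\varphi^j$ retain the coordinates of $\varphi$ with $2^j\le\gamma_k<2^{j+1}$, the others being set to zero. Put
$$g_j=t\cdot\varphi^j,\qquad z_{j,\tau}=\tau\varphi^j+\sum_{i>j}\varphi^i\quad(0\le\tau\le1).$$
These segments form a path from $0$ to $\varphi$. Define
$$H(y,z)=p_s(y-z)-p_s(y)+z\cdot\nabla p_s(y),\qquad F(y,z)=H(y,z)-\tfrac12(z\cdot\nabla)^2p_s(y).$$
Since $\int\varphi\varphi^Td\mu=I$, we have $\partial_sp_s=-\int F(y,\varphi)\,d\mu$. Also $F(y,0)=0$ and $\nabla_zF=-\nabla_yH$. Integrating along the path gives $\partial_sp_s+\operatorname{div}(v_sp_s)=0$, with
$$v_s(y)=-\sum_j\int_0^1\!\!\int\varphi^j\,\frac{H(y,z_{j,\tau})}{p_s(y)}\,d\mu\,d\tau. \tag{5}$$

The field $v$ is smooth and $\iint|v_s|p_s\,dy\,ds<\infty$. Under these conditions the flow $\Phi_s$ of $v$ exists on $[0,1]$ for $p_0$-almost every starting point, and carries $p_0$ to $p_s$ [14, Prop. 8.1.8]. It is injective and does not depend on $t$. We use $\Phi_1$ and its inverse as the two kernels.

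The pullback of $q_s$ by $\Phi_s$ has density $\exp(t\cdot\Phi_s-\Lambda_s)$ with respect to $p_0$. Differentiating in $s$ bounds the error in (2), at the parameter $t$, by
$$\frac12\int_0^1\mathbb E_{q_s}\big|t\cdot v_s-\partial_s\Lambda_s\big|\,ds. \tag{6}$$

*Step 3: the velocity under the tilted law.* Tilting only shifts the Gaussian summand. So $q_s$ is the law of $S=U+\Sigma_s^{1/2}\xi$ for some $U$ independent of $\xi$. For a vector $z$, put $w=\Sigma_s^{-1/2}z$ and $\mathcal E(w)=e^{w\cdot\xi-|w|^2/2}$. Then
$$\frac{q_s(S-z)}{q_s(S)}=\mathbb E[\mathcal E(w)\mid S],\qquad z\cdot\nabla\log q_s(S)=-\mathbb E[w\cdot\xi\mid S].$$
With $a=t\cdot z$, it follows that
$$\frac{H(S,z)}{p_s(S)}=(e^a-1-a)+\mathbb E\Big[e^a\big(\mathcal E(w)-1-w\cdot\xi\big)+(e^a-1)\,w\cdot\xi\ \Big|\ S\Big]. \tag{7}$$
Insert this in (5). The first term contributes $-\int(e^g-1-g-g^2/2)\,d\mu=\partial_s\Lambda_s$ to $t\cdot v_s$, so it cancels in (6).

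Now fix $j,\tau$ and take $z=z_{j,\tau}(x)$. The assumptions give
$$|a|\le\min(1,L2^{-j/2}),\qquad |w|^2\le\min\big(1,(2^js)^{-1}\big),\qquad \|g_j\|_{L^2(\mu)}\le2^{(j+1)/2}\varepsilon .$$
Bessel's inequality gives $|\int\chi w\,d\mu|^2\le s^{-1}\int\chi^2d\mu$ for every scalar function $\chi$. Applied to each component of $\chi w^{\otimes(m-1)}$, it yields
$$\mathbb E\Big(\int\chi\,(\mathcal E(w)-1-w\cdot\xi)\,d\mu\Big)^2=\sum_{m\ge2}\frac1{m!}\Big|\int\chi\,w^{\otimes m}d\mu\Big|^2\le\frac1s\int\chi^2|w|^2d\mu .$$
Use this with $\chi=g_je^a$. For the last term of (7), use Bessel's inequality with $\chi=g_j(e^a-1)$. Conditional expectation contracts $L^2$, so (6) is at most
$$C\varepsilon\sum_{j=0}^J\int_0^1s^{-1/2}\Big(\min(2^{j/2},s^{-1/2})+L\Big)ds\le C\varepsilon\sum_{j=0}^J(1+j+L).\qquad\blacksquare$$

### C. Proofs of Theorems 3 and 4

Both proofs use the following lemma.

**Lemma 1 (Thin slabs)** *Let $\nu$ be a measure on $\mathbb R^N$ of mass at most $2$, with $\nu\le e^b\mathcal N(m,I)$ for some $m$ and $b>0$. Let $\varepsilon>0$, and let $\mathcal S$ be the set of $v$ such that $\nu\{y:|v\cdot y-a|\le\varepsilon\}\ge1/2$ for some $a$. Then $\mathcal S$ lies within distance $C_0\varepsilon$ of a linear space of dimension at most $b$, where $C_0=(2e^3)^8$.*

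*Proof:* Choose $v_1,\dots,v_k\in\mathcal S$ successively, each at distance more than $C_0\varepsilon$ from the span of its predecessors, until this is no longer possible. We must show $k\le b$, and may assume $k\ge1$.

Under $\mathcal N(m,I)$, the $i$-th slab has conditional probability at most $1/C_0$ given $v_1\cdot y,\dots,v_{i-1}\cdot y$. Let $E$ be the set of points lying in at least $k/8$ of the slabs. Its Gaussian measure is at most $2^kC_0^{-k/8}=e^{-3k}$.

Integrating the number of slabs containing $y$ against $\nu$ gives $k/2\le k/4+k\nu(E)$. Thus $1/4\le\nu(E)\le e^{b-3k}$, and $b\ge3k-\log4\ge k$. ∎

We also need an entropy bound. Comparison with the geometric law shows that $\mathrm{Poisson}(\lambda)$ has entropy at most $\lambda+\lambda\log(1+1/\lambda)$. By Jensen's inequality, $N$ independent counts of total mean $\Lambda$ have entropy at most $\Lambda+\Lambda\log(1+N/\Lambda)$. For $|A|\ge n^{-3}$, Markov's inequality then gives, for the pixel counts in $A$,
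$$\Pr\big(P_\theta(X_A)<e^{-b}\big)\le Cn|A|\log n\,/\,b. \tag{8}$$

*Proof of Theorem 3:* Pass to pixels, and take kernels $K,K'$ with error $\eta\le D_n(A)+C/n$. Here $Q_\theta$ denotes the law of $Y_A$. For a count vector $x=(x_A,x_{\Omega\setminus A})$ define
$$\nu_x=K(x,\cdot),\qquad \nu_{x,\theta}(dy)=\frac{K'(y,x_{\Omega\setminus A};\{x_A\})}{P_\theta(x_A)}\,Q_\theta(dy).$$
By (2), $\mathbb E_\theta\|\nu_X-\nu_{X,\theta}\|_1\le2\eta$.

Call $\theta$ *compatible* with $x$ if $\|\nu_x-\nu_{x,\theta}\|_1\le\varepsilon$ and $P_\theta(x_A)\ge e^{-b}$. By Markov's inequality and (8), the true $\theta$ is compatible with $X$ except with the probability stated in the theorem.

For each $x$ that has a compatible parameter, fix one, $\theta^x$, and put $\nu=\nu_{x,\theta^x}$. Then $\nu\le e^bQ_{\theta^x}$, and its mass lies in $[1-\varepsilon,1+\varepsilon]$. For any other compatible $\theta$,
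$$\nu_{x,\theta}(dy)=e^{v\cdot y-a}\,\nu(dy),\qquad v=2\sqrt n\,(\theta-\theta^x)|_A,$$
with some constant $a$. Hence $\int|e^{v\cdot y-a}-1|\,d\nu\le2\varepsilon$.

Outside the slab $|v\cdot y-a|\le16\varepsilon$, the integrand is at least $8\varepsilon$. The slab therefore has $\nu$-measure at least $3/4-\varepsilon\ge1/2$. Lemma 1 supplies one linear space of dimension at most $b$ that is within $16C_0\varepsilon$ of every such $v$. Its translate by $\theta^x$ is $V(x)$. ∎

*Proof of Theorem 4:* Pass to pixels, take $K$ with error at most $\delta$, where $0<\delta\to0$, and put $\nu_x=K(x,\cdot)$. Let $X\sim P_\theta$ and draw $Y$ from $\nu_X$. Write
$$L=dP_{\theta'}/dP_\theta,\qquad \Lambda(y)=\log(dQ_{\theta'}/dQ_\theta)(y)=v\cdot y-a,\qquad v=2\sqrt n(\theta'-\theta).$$

Let $\chi$ be $e^{\Lambda/2}$ clipped to $[\delta^{1/2},\delta^{-1/2}]$, and let $\varrho$ be the common Hellinger affinity of the two pairs. Then $\int\chi\,dQ_\theta+\int\chi^{-1}dQ_{\theta'}\le2\varrho+2\sqrt\delta$. Replacing each $Q$ by $KP$ adds at most $2\sqrt\delta$. Therefore
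$$\mathbb E\,\frac{\big(\chi(Y)-\sqrt{L(X)}\big)^2}{\chi(Y)}=\int\chi\,d(KP_\theta)+\int\chi^{-1}d(KP_{\theta'})-2\varrho\le4\sqrt\delta .$$
Since $|v|\le2$, the variables $\Lambda(Y)$ are uniformly bounded in probability. So $\Lambda(Y)-\log L(X)\to0$ in probability, uniformly. Hence there is $\varepsilon_n\to0$ such that, with probability tending to one uniformly,
$$\nu_X\{y:|v\cdot y-a-\log L(X)|\le\varepsilon_n\}\ge3/4. \tag{9}$$

Let $b=n\log^2n$. Call $x$ *regular* if some measure $\nu\le\nu_x$ of mass at least $3/4$ satisfies $\nu\le e^b\mathcal N(m,I)$ for some $m$. For regular $x$, fix such a $\nu$, and let $V(x)$ be given by Lemma 1 with $\varepsilon=\varepsilon_n$. The slab in (9) has $\nu$-measure at least $1/2$, so $\operatorname{dist}(v,V)\le C_0\varepsilon_n$.

It remains to show that $X$ is regular with high probability. Let $G$ be the set on which $KP_\theta\le2Q_\theta$ in the Hahn decomposition. Then $KP_\theta(G^c)\le2\delta$, so $\nu_X(G)\ge3/4$ with probability at least $1-8\delta$. Moreover $\nu_x|_G\le2Q_\theta/P_\theta(x)$. Now apply (8) with $b-\log2$ in place of $b$. ∎

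### D. Proof of Theorem 1

Throughout, $R=\lceil2\log_2n\rceil$.

**(i) ⇒ (ii).** If $|A|\le n^{-2}$, take $V=\{1\}$. Otherwise let $c\le1$ be the exponent in (i), and thin $X$ to exposure $m=n^{1-c/4}$. Then $|A|\ge m^{-3}$. Apply Theorem 3 at exposure $m$, with $b=n|A|$ and $\varepsilon=m^{-c/2}$. The failure probability is $O(m^{-c/2}+n^{-c/4}\log n)$, and the distance is $O(m^{-(1+c)/2})=O(n^{-1/2-c/4})$.

**(ii) ⇒ (iii).** Split $X$ into $R$ images of exposure $n/R$, one for each round. A round receives a union of pixels $A$, determined by the earlier rounds, and defines $\theta_0$ and $h$ on at least half of it. The first round receives $\Omega$.

Let $c$ be the exponent in (ii) and fix a small $\epsilon>0$. Put $m_i=2^{i-I}n/R$ for $0\le i\le I$, where $I$ is chosen so that $m_0\in[n^\epsilon,2n^\epsilon)$. For $i\ge1$, let $V_i$ be given by (ii) from the round's image thinned to exposure $m_i$. Let $V_0$ be the single point given by the histogram of the whole image of the round. Replace all these spaces by their pixel averages on $A$.

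If $\epsilon$ is small enough, then outside an event of negligible probability there are $\vartheta_i\in V_i$ with
$$\|\bar\theta-\vartheta_i\|_{L^2(A)}\le m_i^{-1/2-c}\qquad(0\le i\le I).$$

Let $i_0$ be the largest $i$ such that $i=0$ or $m_i|A|<1$. Then $V_{i_0}$ is a point, which we take as $\theta_0$. For $i>i_0$, the linear span of $V_i\cup V_{i-1}$ has dimension at most $4m_i|A|$. Let $(e_{ik})_k$ be an orthonormal basis of it, and set
$$h(x)=\Big(\frac{e_{ik}(x)}{\sqrt{8Im_i}}\Big)_{i>i_0,\ k}.$$
Then $\int_A|h|^2\le|A|/2$, so $|h|\le1$ on at least half of $A$. Telescoping gives $\vartheta_I=\theta_0+u\cdot h$ with
$$|u|^2=8I\sum_{i>i_0}m_i\|\vartheta_i-\vartheta_{i-1}\|^2\le CI^2n^{-2\epsilon c}.$$
Also $\sqrt n\|\bar\theta-\vartheta_I\|_{L^2(A)}\le R^{1/2+c}n^{-c}$.

Keep $\theta_0$ and $h$ on $\{|h|\le1\}$, and pass the rest of $A$ to the next round. Different rounds use different coordinates of $h$, each vanishing off the set kept in its round. After $R$ rounds the remaining set has measure at most $n^{-2}$, and there we put $\theta_0=1$ and $h=0$. Summing errors and failure probabilities over the rounds proves (iii).

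**(iii) ⇒ (i).** We first make the exchange with the help of a pilot image.

**Lemma 2 (Exchange given a pilot)** *Assume (iii). If $Z$ is an independent Poisson image on $\Omega$ of exposure $n$, then $D(X_A,Y_A\mid Z)$ is negligible, uniformly in $A$.*

*Proof:* Split $Z$ into one image of exposure $n/2$ and $R$ images of exposure $n/(2R)$.

*Step 1: the filter bank.* Apply (iii) to the first image. Restrict $\theta_0$ and $h$ to $A$, average them over pixels, and divide $h$ by $\kappa$. From now on replace $\theta$ by $\bar\theta$.

Diagonalize the kernel $h(x)\cdot h(y)$ on $L^2(A)$, with orthonormal eigenfunctions $e_k$ and eigenvalues $\gamma_k/n$. Keep those with $\gamma_k\ge1$. Then
$$\sum_k\gamma_ke_k^2\le n/\kappa^2,\qquad\gamma_k\le n .$$
Let $J=\lfloor\log_2n\rfloor$, and let $\Pi_j$ project onto the $e_k$ with $\gamma_k\ge2^j$. Its kernel satisfies
$$\int\Pi_j(x,y)^2dy=\Pi_j(x,x)\le n2^{-j},\qquad|\Pi_j(x,y)|\le n2^{-j}. \tag{10}$$

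Define the norm
$$\|\delta\|_*^2=n\sum_k\langle\delta,e_k\rangle^2/\gamma_k+n\|\delta-\Pi_0\delta\|^2 .$$
We have $\|u\cdot h\|_*\le|u|$ and $\|r\|_*\le\sqrt n\|r\|$. So, for a negligible $\eta$ and outside an event of negligible probability, $\theta$ belongs to the compact set of pixel functions
$$\mathcal C=\{\vartheta:\ \kappa^{-1}\le\vartheta\le\kappa,\ \|\vartheta-\theta_0\|_*\le\eta\}.$$

Put $M(\delta)=\max_j2^{j/2}\|\Pi_j\delta\|_\infty$, and let $\delta\in\mathcal C-\mathcal C$. The block $(\Pi_j-\Pi_{j+1})\delta$ has $L^2$ norm at most $C\eta2^{j/2}/\sqrt n$ and sup norm at most $2M(\delta)2^{-j/2}$. The remainder $\delta-\Pi_0\delta$ has $L^2$ norm at most $2\eta/\sqrt n$ and sup norm at most $\kappa+M(\delta)$. Applying $\|\cdot\|_4^2\le\|\cdot\|\,\|\cdot\|_\infty$ to each piece gives
$$\sqrt n\big(\|\delta\|_4^2+\|\Pi_0\delta\|_4^2\big)\le C\eta\,(1+M(\delta))\log^2n. \tag{11}$$

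*Step 2: a better center.* We apply Newton's iteration for the square root, starting from any point of $\mathcal C$. Given $\vartheta\in\mathcal C$ and a fresh image $Z'$ of exposure $n/(2R)$, set
$$S_j(x)=\frac12\Pi_j\vartheta(x)+\frac Rn\int_A\frac{\Pi_j(x,y)}{\vartheta(y)}\,Z'(dy).$$
Its mean is $\Pi_j\big[\theta+(\theta-\vartheta)^2/(2\vartheta)\big]$. By (10), this differs from $\Pi_j\theta$ by at most $C2^{-j/2}\sqrt n\|\theta-\vartheta\|_4^2$. Again by (10), its variance and its jumps are at most $CR2^{-j}$. Bernstein's inequality bounds its fluctuation by $C2^{-j/2}\log^2n$, for all $j$ and all pixels, with probability at least $1-1/n$.

Let $\vartheta'$ minimize $\max_j2^{j/2}\|\Pi_j\vartheta'-S_j\|_\infty$ over $\mathcal C$. Since $\theta\in\mathcal C$, inequality (11) gives, for large $n$,
$$M(\theta-\vartheta')\le C\log^2n+\tfrac12M(\theta-\vartheta).$$
Initially $M\le\kappa\sqrt n$. After $R$ iterations we obtain $\hat\theta\in\mathcal C$ with $M(\theta-\hat\theta)\le C\log^2n$.

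*Step 3: the exchange.* Let $\delta=\theta-\hat\theta$, and apply Theorem 2 with
$$d\mu=n\hat\theta^2\,1_A\,dx,\qquad\varphi_k=\frac{e_k}{\sqrt n\,\hat\theta},\qquad t_k=2\sqrt n\,\langle\delta,e_k\rangle .$$
The $\varphi_k$ are orthonormal in $L^2(\mu)$, $\sum\gamma_k\varphi_k^2\le1$, and $g^{(j)}=2\Pi_j\delta/\hat\theta$. So (3) holds with $\varepsilon=4\eta$ and $L=C\log^2n$. The resulting error is negligible, and the kernels depend only on the pilot.

The intensity $e^g\mu$ corresponds to the root intensity $\hat\theta e^{g/2}$. Since $|g|\le1$,
$$\sqrt n\,\|\hat\theta e^{g/2}-\theta\|\le\sqrt n\,\|\delta-\Pi_0\delta\|+C\sqrt n\,\|\Pi_0\delta\|_4^2,$$
which is negligible by (11).

On the Gaussian side, subtract the known drift $2\sqrt n\hat\theta$ and replace $\delta$ by $\Pi_0\delta$, at cost at most $2\eta$. The coefficients on the $e_k$ are then sufficient, with law $\mathcal N(t,I)$. We conclude by (4) and by averaging over $Z$. ∎

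We now remove the pilot. Split the counts in $A$ into two halves of exposure $n/2$. One half, together with a thinning of $X_{\Omega\setminus A}$, is a pilot for the other. Lemma 2 exchanges that other half for Gaussian data.

Repeat on the Poisson half that remains, until its exposure $m$ lies in $[n^\epsilon,2n^\epsilon)$. For any fixed $\epsilon\in(0,1/2)$ the total cost is negligible. We now hold on $A$ a Poisson image of exposure $m$ and an independent Gaussian image of exposure $n-m$.

The histogram $\tilde\theta\ge0$ of the Gaussian image satisfies $\mathbb E\|\tilde\theta-\theta\|^2_{L^2(A)}\le Cn^{-c_1}$, with $c_1>0$ independent of $\epsilon$. Choose $\epsilon<c_1$. In the forward direction, simulate the missing Gaussian image of exposure $m$ from $\tilde\theta$. In the reverse direction, simulate the Poisson image from $\tilde\theta$. By (4), both joint laws are within $C\sqrt{mn^{-c_1}}$ of the law of three independent images with parameter $\theta$. This proves (i). ∎

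*Proof of Corollary 1:* We check (ii). If $n|A|\ge n^\epsilon$, take $k=\lfloor n|A|\rfloor$. Then $\sqrt n\operatorname{dist}(\theta,V)\le Ck^{1/2-s}$, which is negligible.

Otherwise, let $V$ consist of the root histogram on about $\sqrt n$ equal cubes. By Hölder continuity and Bernstein's inequality, its sup-norm error is at most $n^{-c_1}$ outside an event of negligible probability. Choosing $\epsilon=c_1$ gives $\sqrt n\operatorname{dist}(\theta,V)\le n^{-c_1/2}$. ∎

### E. Proof of Theorem 5

The class is bounded in a Hölder space, so (H) holds. Put
$$\rho=\frac{\alpha-1}{2\alpha+1},\qquad w=1/\lceil n^{1/(2\alpha+1)}\rceil,$$
with $\rho=1/2$ and $w=1$ when $\alpha=\infty$. Then $\beta^*=1/(1+\rho)<1$. Divide $[0,1]$ into intervals $I_l$ of length $w$, with centers $z_l$.

**(a)** We may assume $\beta\le1$. Let $\phi=\int(\psi^2-1)\ge\phi_0$. Then
$$G(x_1):=\int_0^1x_2(\theta^2-1)\,dx_2=\phi f(x_1)+\text{const}.$$
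The statistic $X(\Omega)/n-1$ is unbiased for $\phi$. For a test function $\chi$, the statistic $n^{-1}\int x_2\chi(x_1)\,dX-\frac12\int\chi$ is unbiased for $\int G\chi$.

On each $I_l$, estimate in this way the projection of $G$ onto polynomials of degree less than $\alpha$ (at most 1 if $\alpha=\infty$), and differentiate. The bias is $O(w^{\alpha-1})$, and is zero if $\alpha=\infty$. By Bernstein's inequality, the random error is $O(\sqrt{\log n/(nw^3)})$ uniformly, with probability at least $1-1/n$.

Divide by the estimate of $\phi$ and integrate from $\hat f(0)=1/2$. For any fixed $0<\rho'<\rho$, outside an event of negligible probability,
$$\|f'-\hat f'\|_\infty\le n^{-\rho'}.$$

Use the coordinates $x_1\in[0,1]$ and $s=x_2-\hat f(x_1)\in[-2,2]$, as in bandelet constructions [15]. For $k\le n$, cut the range of $s$ into $\lfloor k^{(1+\rho')/2}\rfloor$ equal intervals, and that of $x_1$ into $\lfloor k^{(1-\rho')/2}\rfloor$. There are at most $k$ cells. Since $n^{-\rho'}\le k^{-\rho'}$, the quantity $x_2-f(x_1)$ varies by $O(k^{-(1+\rho')/2})$ on each cell.

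Functions constant on the cells therefore approximate $\theta$ within $O(k^{-\beta(1+\rho')/2})$. The exponent exceeds $1/2$ when $\rho'$ is close to $\rho$, and Corollary 1 applies.

**(b)** *The family.* Let $c_0>0$ be small, and set
$$\omega=c_0(nw^3)^{-1/2}\asymp n^{-\rho},\qquad\Xi=n^{1/(2\beta)}.$$
Take a smooth $\chi$ supported in $(-1/2,1/2)$, with $\chi(t)=t$ for $|t|\le1/4$. If $\alpha=\infty$, take $\chi(t)=t$ everywhere. For $a\in[0,1]^{1/w}$ define
$$f_a(x_1)=\tfrac12+a_l\,\omega w\,\chi\big((x_1-z_l)/w\big),\qquad x_1\in I_l .$$

Take a smooth $\zeta\ge0$ supported in $[-1/4,1/4]$ and equal to 1 on $[-1/8,1/8]$. Let $\psi_0=1+c_1\zeta$, with $c_1>0$ small in terms of $B$, and let $\phi_0$ be smaller than its flux. For $\xi\in[\Xi,2\Xi]$ put
$$\psi_\xi(s)=\psi_0(s)+c_0n^{-1/2}\zeta(s)\cos(\xi s).$$
Let $\theta_a$ and $\theta_{a,\xi}$ be the images with curve $f_a$ and profiles $\psi_0$ and $\psi_\xi$. For small $c_0$ and large $n$, both lie in $\mathcal F(\alpha,\beta)$, and $\sqrt n\|\theta_{a,\xi}-\theta_a\|\le1$.

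On the rectangle $B_l=\{|x_1-z_l|\le w/4,\ |x_2-\frac12|\le\frac1{10}\}$ we have $\sqrt n(\theta_{a,\xi}-\theta_a)=c_0T_l$, where
$$T_l=1_{B_l}\cos\big(\xi(x_2-\tfrac12)-\xi a_l\omega(x_1-z_l)\big).$$
The sum $T=\sum_lT_l$ satisfies $\|T\|^2\ge1/30$ for large $n$.

Plancherel's theorem, in two variables and in one respectively, gives for $e\in L^2(\Omega)$ and $p\in L^2[0,1]$
$$\frac1\Xi\int_\Xi^{2\Xi}\!\!\int_0^1\langle e,T_l\rangle^2da_l\,d\xi\le\frac{C\|e1_{B_l}\|^2}{\Xi^2\omega},\qquad\Big\|\int_0^1T_l\,p(a_l)\,da_l\Big\|^2\le\frac{C\|p\|^2}{\Xi\omega}. \tag{12}$$

*The data do not determine the slopes.* Draw $a$ and $\xi$ independently and uniformly, and draw $X$ with parameter $\theta_a$. Then $\xi$ is independent of $(a,X)$. Given $X$, the $a_l$ are independent, with posterior densities $p_l$.

Let $P_{a_l}$ be the law of the counts in the strip above $I_l$. Changing $a_l$ changes $\theta_a$ by $O(\omega w)$ on this strip. By Jensen's inequality,
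$$\mathbb E\|p_l\|^2\le\sup_{a_l,a_l'}\int\frac{(dP_{a_l})^2}{dP_{a_l'}}\le\exp(Cnw^3\omega^2)\le C. \tag{13}$$

*Conclusion.* Suppose that $\delta_n\to0$ along a sequence. Restrict the space $V(X)$ of Theorem 4 to $\bigcup_lB_l$, and let $\Pi$ project onto the restricted space. Then $\|T-\Pi T\|\to0$ in probability, so $\liminf\mathbb E\|\Pi T\|^2\ge1/30$.

On the other hand, conditional independence gives
$$\mathbb E\|\Pi T\|^2\le\mathbb E\big\|\mathbb E[T\mid X,\xi]\big\|^2+\sum_l\mathbb E\|\Pi T_l\|^2 .$$
The first term is at most $C/(\Xi\omega w)$, by (12) and (13).

In the second term, split the integral over $a_l$ according to whether $p_l\le\log n$. Where this holds, apply (12) to an orthonormal basis of the range of $\Pi$. Elsewhere use $\|T_l\|^2\le w$, the bound $p_l\le p_l^2/\log n$, and (13). Altogether,
$$\mathbb E\|\Pi T\|^2\le\frac C{\Xi\omega w}+\frac{Cn\log^3n}{\Xi^2\omega}+\frac C{\log n}.$$
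Since $\beta<1$, we have $\Xi\omega w\ge c_0\Xi n^{-1/2}\to\infty$. Moreover $\Xi^2\omega\asymp n^{1/\beta-\rho}$, and $1/\beta-\rho>1$ because $\beta<\beta^*$. The right side tends to zero, a contradiction.

**(c)** Use the same family with $w=1$, $\chi(t)=t$ and $\omega=c_0$. Its curves are affine, so it lies in $\mathcal F(\alpha,\beta)$ for every $\alpha$. Suppose that a space independent of the data satisfies (ii). It approximates both $\theta_a$ and $\theta_{a,\xi}$. The projector $\Pi$ onto its direction space, restricted to $B_1$, then satisfies $\|T-\Pi T\|\to0$ in probability. But (12) gives $\mathbb E\|\Pi T\|^2\le Cn/\Xi^2\to0$ when $\beta<1$, a contradiction. ∎
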